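# The Correlational Query Complexity of Single Index Models under Structured Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mousavi-Hosseini, Wu, Suzuki and Erdogdu showed that a covariance spike aligned with the target helps gradient flow learn a single index model, and they asked for a correlational statistical query (CSQ) lower bound. We answer this question with matching upper and lower bounds on the query tolerance. First, for every covariance of polynomial condition number and polynomially large stable rank, and for every target, we find the tolerance at which correlations start to beat a random initialization. As a consequence, a learner that does not know the covariance pays in the worst case exactly the $s$-th power of the condition number, where $s$ is the information exponent. Next, we determine the phase diagram of the spiked model under three kinds of access to the covariance. The hard, intermediate and easy regimes found for gradient flow are also those of the best covariance-agnostic learner. However, the dependence on $s$ already disappears at spike magnitude $\sqrt d$, whereas the earlier rates need a magnitude close to $d$.

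## 1 Introduction

Single index models are a standard test of whether gradient-based training can find low-dimensional structure. The label depends on one projection of an input $x\in\mathbb R^d$ through a link function $g$. For isotropic Gaussian inputs, the cost of finding this projection from label correlations is governed by the information exponent $s$ of $g$ [BGJ21, DLS22].

Anisotropy can lower this cost. Mousavi-Hosseini, Wu, Suzuki and Erdogdu [MWSE23] considered the covariance $I+\kappa\theta\theta^\top$ and a target direction $u$, with

- **spike-target alignment** $\langle u,\theta\rangle\asymp d^{-r_1}$,
- **spike magnitude** $\kappa\asymp d^{r_2}$.

Their guarantees for normalized gradient flow change form at $r_2=r_1$ and at $r_2=2r_1$. All of these guarantees are upper bounds, and the authors left a CSQ lower bound as an open problem.

The usual CSQ argument fixes the input distribution, which amounts to revealing $\theta$. The learner can then whiten the data, and $r_1,r_2$ enter only through $2r_1-r_2$. Such an argument cannot detect the boundary $r_2=r_1$. To see what correlations alone extract from structured data, we must hide the covariance as well. The candidate input distributions are then nearly singular to one another, and the usual pairwise correlation calculation no longer applies.

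### 1.1 Contributions: the optimal phase diagram

We measure the cost of queries of tolerance $\tau$ by the *precision* $n=\tau^{-2}$, and we allow polynomially many queries. The thresholds below are sharp up to factors $d^{o(1)}$.

1. For a general covariance and target, we give a formula for the precision at which a covariance-agnostic learner can beat a random initialization (Theorem 3).

2. Over covariances with condition number $\varkappa$, the worst-case precision for recovering the target is $d^{\lfloor s/2\rfloor+1}\varkappa^s$ (Corollary 5).

3. In the spiked model, we find the optimal precision with correlations only, with additional unlabeled queries, and with known covariance (Theorem 6). The rate stated in [MWSE23] for spectral initialization with preconditioning equals the optimal precision when $0<2r_1-r_2\le 1/2$.

4. The formula in item 1 also bounds from below the number of steps of noisy gradient descent on the correlation loss, for networks of any size (Corollary 7).

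The table lists exponents of $d$ for the Hermite link $g=h_s$, with $\bar s=\lfloor s/2\rfloor+1$.

| Regime | Preconditioned flow [MWSE23] | Optimal covariance-agnostic precision |
|---|---|---|
| hard: $r_2<r_1$ | $s$ | $\bar s$ |
| intermediate: $r_1<r_2<2r_1$, $r_2\le\frac12$ | $s-2(s-1)(r_2-r_1)$ | $\max\{\bar s-2s(r_2-r_1),\ 1+(s-1)(2r_1-r_2)\}$ |
| easy: $2r_1<r_2\le\frac12$ | $s-(s-1)r_2$ | $\bar s-sr_2$ |
| easy: $2r_1<r_2$, $r_2\ge\frac12$ | $s-(s-1)r_2$ | $1-r_2$ for odd $s$, $2(1-r_2)$ for even $s$ |

Section 2 defines the query models. Section 3 treats general covariances, and Section 4 treats the spiked model and gradient descent. Section 5 explains the method and Section 6 discusses its limits. Full proofs are in the appendices.

**Notation.** We write $\|\cdot\|$ for the Euclidean norm of a vector or tensor, and $\|\cdot\|_{\rm op}$ for the operator norm. The $L^p$ norm of a random variable is $\|\cdot\|_p$. The standard Gaussian measure is $\gamma$, with $L^2$ norm $\|\cdot\|_\gamma$ and orthonormal Hermite polynomials $h_j$. Constants in $\lesssim$ never depend on $d$ or on the query, and $\tilde O$ hides powers of $\log d$. The dimension is always sufficiently large.

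### 1.2 Further related work

**Anisotropic Single Index Models.** The closest lower bound is that of [BHI25]. It is a CSQ bound for a fixed covariance and targets of average alignment. It does not depend on the alignment of a given target, and it has no matching algorithm. The perfectly aligned spike is studied for $n\asymp d$ in [BES+23]. More recently, [Wan26] analyzed a PCA-initialized moment estimator and proved lower bounds for label-independent feature spans, together with a minimax bound. That work leaves open the optimal dependence on the magnitude and the alignment.

**Query Lower Bounds.** For isotropic inputs, the standard CSQ bound is $n\gtrsim d^{s/2}$ up to logarithms [DLS22]. For tensor PCA, Dudeja and Hsu [DH21] found the exact, parity-dependent statistical query exponents, using the hypercontractive method of [FPV18]. We follow them in controlling high moments of a query around its prior mean.

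Expansions in spherical harmonics, and the special role of $\|x\|$ and of degrees one and two, come from [JKMS25]; see [LM26] for multi-index models. The inputs in [JKMS25] are spherically symmetric, so radius and direction are independent. Our main technical task is to do without this independence. Correlational queries were introduced in [BF02], and their distribution-independent version is studied in [Fel08].

**Algorithms.** Our first stage is a form of the partial trace estimator [HSSS16, DPLB24], applied without whitening. The case $j=0$ of the estimator in Appendix C.3 is essentially that of [Wan26].

## 2 Preliminaries: Statistical Model and Query Access

We use the model of [MWSE23]:
$$y=g(t)+\epsilon,\qquad t=\frac{\langle u,x\rangle}{\|\Sigma^{1/2}u\|},\qquad x\sim\mathcal N(0,\Sigma),\qquad \mathbb E[\epsilon\mid x]=0 .$$
The link $g=\sum_{j\ge1}\alpha_jh_j\in L^2(\gamma)$ is nonzero, centered and independent of $d$. Throughout, the condition number $\varkappa=\lambda_{\max}/\lambda_{\min}$ of $\Sigma$ is at most polynomial in $d$.

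**Definition 1 (Odd and even exponents).** *Let $s_1$ be the least odd $j$ with $\alpha_j\ne0$, and let $s_2$ be the least such even $j$. The information exponent is $s=s_1\wedge s_2$. If $g$ has no odd part or no even part, the corresponding term is omitted from every formula.*

Let $\bar u=\Sigma^{1/2}u/\|\Sigma^{1/2}u\|$ and define
$$b=\mathbb E[tx]=\Sigma^{1/2}\bar u,\qquad \rho=\|b\|^2\in[\lambda_{\min},\lambda_{\max}],\qquad T=\operatorname{tr}\Sigma,\qquad F=(\operatorname{tr}\Sigma^2)^{1/2}.$$
As in [MWSE23], the quality of a vector $w\neq0$ is its alignment
$$\mu(w)=\frac{\langle w,b\rangle}{\|\Sigma^{1/2}w\|},$$
which is the correlation between $\langle w,x\rangle$ and $t$. A uniformly random $w$ has alignment of order $\mu_0=\sqrt{\rho/T}$.

A query is a measurable function $f:\mathbb R^d\to[-1,1]$. The oracle answers a *correlational* query with any number within $\tau$ of $\mathbb E[yf(x)]$. It answers an *unlabeled* query with any number within $\tau$ of $\mathbb E[f(x)]$.

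To define the complexity of a given pair $(\Sigma,u)$, we hide only its orientation. The data follow the model $(O\Sigma O^\top,Ou)$ for a Haar orthogonal matrix $O$, and alignment is measured in that model. The learner is told $\Sigma,u,g$ but not $O$. It may be randomized, adaptive and computationally unbounded. It makes polynomially many queries and outputs a vector $w$. We distinguish three kinds of learner.

- A **covariance-agnostic** learner makes correlational queries only. Gradients of the correlation loss have this form.
- A learner with **unlabeled access** makes both kinds of query. Gradients of the squared loss have this form.
- A learner with **known covariance** is also given $O\Sigma O^\top$.

**Definition 2 (Query exponent).** *A class of learners has query exponent $e>0$ if the following hold for every $\nu>0$.*

- *When $n\ge d^{e+\nu}$, some learner achieves $|\mu(w)|\to1$ in probability against every oracle.*
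- *When $n\le d^{e-\nu}$, every learner has an oracle under which $\mu(w)\to0$ in probability.*

*The exponent is $0$ if $|\mu(w)|\to1$ is achievable without queries.*

**Remark.** The analysis in [MWSE23] uses the sampling error of the whitened gradient only through a uniform bound $\tilde O(\sqrt{d/n})$ on its norm. With known covariance, $d$ queries of precision $n$ give the same guarantee. This is the sense in which we compare precision with their sample sizes.

## 3 Main Results: Correlational Learning under General Covariance

### 3.1 The threshold for beating a random initialization

**Assumption 1.** *There is a constant $c>0$ such that $F\ge d^c\lambda_{\max}$.*

The central quantity is
$$N=\min_{\ell\in\{1,2\}}\Big(\frac T\rho\Big)^{\ell}\Big(\frac F\rho\Big)^{s_\ell-\ell}=\min_{\ell\in\{1,2\}}\mu_0^{-2s_\ell}\Big(\frac FT\Big)^{s_\ell-\ell}.\tag{3.1}$$

**Theorem 3.** *Fix $\nu>0$ and consider covariance-agnostic learners.*

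*(i) Suppose Assumption 1 holds and $n\le d^{-\nu}N$. Every learner has an oracle under which the law of $\mu(w)$ is within $o(1)$, in total variation, of its law for a uniformly random $w$. In particular, $|\mu(w)|=O_P(\mu_0)$.*

*(ii) If $n\ge d^\nu N$, then at most $d^2$ non-adaptive queries yield $\mu(w)^2\ge(1-o(1))\rho/\lambda_{\max}$ with probability $1-o(1)$.*

Since $F^2\le T\lambda_{\max}$, Assumption 1 gives $\rho/\lambda_{\max}\ge d^{2c}\mu_0^2$. The achievable alignment therefore jumps by a polynomial factor at $n\approx N$. In [MWSE23], the quantity $\mu_0$ enters through the initialization of one particular algorithm. By (3.1), it governs every covariance-agnostic learner.

### 3.2 Full recovery and the price of conditioning

The normalized gradient of [MWSE23] involves $\Sigma w$ and $w^\top\Sigma w$, which that paper estimates from the inputs. Once $w$ is weakly aligned, both can be read from label correlations instead.

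**Theorem 4.** *Let $N'=(T/\lambda_{\min})(\lambda_{\max}/\rho)^{s-1}$ and fix $\nu>0$. If $n\ge d^\nu(N\vee N')$, then some covariance-agnostic learner achieves $|\mu(w)|\to1$ in probability.*

**Corollary 5.** *Let $\varkappa=d^r$ with $r\ge0$. For every $\nu>0$, precision $d^{\lfloor s/2\rfloor+1+\nu}\varkappa^s$ suffices for covariance-agnostic recovery whenever the condition number is at most $\varkappa$. For*
$$\Sigma=I-(1-1/\varkappa)uu^\top,$$
*the covariance-agnostic query exponent is exactly $\lfloor s/2\rfloor+1+sr$.*

When $r>0$, the target in this example is the bottom eigenvector, so a learner who knows the covariance needs no queries. The argument for covariance-aware training in [MWSE23] rests on the failure of spherical gradient flow. Corollary 5 gives a separation against every method based on correlations alone.

## 4 Implications for the Spiked Model and for Gradient Descent

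### 4.1 The phase diagram

Let $\Sigma=I+\kappa\theta\theta^\top$ with unit vectors $u,\theta$. The overall scale of $\Sigma$ plays no role. Suppose $\kappa\asymp d^{r_2}$ and $\langle u,\theta\rangle\asymp d^{-r_1}$, where $r_1\in[0,1/2]$, $r_2\in(0,1)$ and $r_2\ne2r_1$. Set
$$\delta=(2r_1-r_2)_+,\qquad r_3=(r_2-\delta)_+=\begin{cases}0& r_2\le r_1,\\ 2(r_2-r_1)& r_1\le r_2<2r_1,\\ r_2&2r_1<r_2.\end{cases}$$
Then
$$q:=\langle\bar u,\theta\rangle^2=\frac{(1+\kappa)\langle u,\theta\rangle^2}{1+\kappa\langle u,\theta\rangle^2}\asymp d^{-\delta},\qquad \rho=1+\kappa q\asymp d^{r_3}.$$
Also $T\asymp d$ and $F\asymp d^{r_2\vee1/2}$. Hence $N\asymp d^{e_0}$, where
$$e_0=\min_{\ell\in\{1,2\}}\big\{\ell+(s_\ell-\ell)(r_2\vee\tfrac12)-s_\ell r_3\big\}.$$

**Theorem 6.** *In the spiked model, the query exponent with known covariance is*
$$e_{\rm kn}=\begin{cases}1+(s-1)\delta-\lfloor\frac{s-1}2\rfloor(2\delta-1)_+& r_2<2r_1,\\ 0& r_2>2r_1.\end{cases}$$
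*The query exponents with unlabeled access and for covariance-agnostic learners are*
$$e_{\rm unl}=\big(e_0\wedge 2(1-r_2)\big)\vee e_{\rm kn},\qquad e_{\rm agn}=e_0\vee e_{\rm kn}.$$

The exponent $e_0$ is the cost of finding any informative direction from correlations. The exponent $2(1-r_2)$ is the cost of finding the spike without labels, and $e_{\rm kn}$ is the cost of moving from the spike to the target. The theorem has three consequences.

**The hard regime is intrinsic to correlations.** For $r_2\le r_1$ we have $e_{\rm agn}=\lfloor s/2\rfloor+1$, the isotropic value. Unlabeled queries can break this barrier. For $g=h_4$ and $(r_1,r_2)=(1/4,1/8)$, we get $e_{\rm agn}=3$ and $e_{\rm unl}=17/8$.

**The critical magnitude is $\sqrt d$.** In the easy regime,
$$e_{\rm agn}=\min_\ell\big\{\ell(1-r_2)+(s_\ell-\ell)(\tfrac12-r_2)_+\big\}.$$
For $r_2\ge1/2$, any odd component of $g$, however high its degree, gives the exponent $1-r_2$. The learner here is non-adaptive. If the noise has bounded variance, median-of-means estimates from $\tilde O(n)$ samples answer all its queries.

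**The spectral initialization rate is optimal up to $\delta=1/2$.** The rate stated in [MWSE23, Section 4.1] for the preconditioned flow started at $\theta$ is $d^{1+(s-1)\delta}$. It matches $e_{\rm kn}$ for $0<\delta\le1/2$. For $\delta>1/2$, the optimum is $(s+1)/2$ for odd $s$ and $s/2+\delta$ for even $s$.

### 4.2 Noisy gradient descent with any architecture

The barrier $N$ also appears when the errors are random. Consider the iteration
$$\vartheta_{k+1}=\vartheta_k+\eta_k\big(\mathbb E[yf_k(x)]+\varsigma Z_k\big),\qquad Z_k\overset{\rm iid}\sim\mathcal N(0,I_P),$$
with fixed step sizes and with $\vartheta_0$ independent of $O$. Each $f_k:\mathbb R^d\to\mathbb R^P$ is determined by the iterates so far and satisfies $\|f_k(x)\|\le1$. For example, $f_k$ may be the clipped parameter gradient of a network with $P$ weights.

**Corollary 7.** *Suppose Assumption 1 holds, or that $\Sigma$ is as in Theorem 6. The law of $(O,\vartheta_0,\dots,\vartheta_K)$ is within $C\sqrt{K/(\varsigma^2N)}$, in total variation, of a law under which the iterates are independent of $O$. The constant $C$ does not depend on $P$.*

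## 5 Technical Overview

For the lower bounds, we show that the true answer to a query barely depends on $O$. The oracle can then return its average over $O$, which reveals nothing.

Rotations preserve $R=\|x\|^2$, so we expand the query in spherical harmonics on each sphere. The fluctuation at degree $m$ is controlled by the tensor $\mathbb E[yx^{\otimes m}\mid R]$. This step needs no reference distribution for the inputs.

For general $\Sigma$, this tensor is hard to compute directly, but its Fourier transform in $R$ is an explicit Gaussian integral. After rescaling, the index $t$ enters that integral only through $\sqrt{\rho/F}\,t$. Each vanishing Hermite coefficient of $g$ therefore gains a factor $\sqrt{\rho/F}$. Each harmonic degree gains a factor $\sqrt{F/T}$. Degrees one and two dominate, which gives (3.1).

The upper bounds query $x^{\otimes\ell}(R-T)^j$, which attains both factors. This also explains the threshold $\kappa=\sqrt d$. Beyond it, the spike dominates the fluctuations of $R$, so the norm of the input reveals $|\langle\theta,x\rangle|$ without any knowledge of $\theta$.

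## 6 Conclusion

We determined the correlational query complexity of the spiked single index model, and the threshold for non-trivial learning under general covariances. The results have the following limits.

- Precision is not a lower bound on the sample size of arbitrary algorithms. At $\Sigma=I$ our exponent is $\lfloor s/2\rfloor+1$, while smoothed SGD needs only $\tilde O(d^{s/2})$ samples for $s\ge2$ [DNGL23] because its errors are not adversarial. The same gap occurs in tensor PCA [DH21].
- Our algorithms use a few scalar parameters of $(\Sigma,u)$ and a few Hermite coefficients of $g$. We do not study adaptation to these parameters.
- For general covariances, Theorem 3 is sharp for beating a random initialization. We do not claim that $N\vee N'$ is always the threshold for full recovery.

## A Background on Hermite and Spherical Expansions

Label noise does not affect any query, so we take $y=g(t)$ in the proofs.

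**Gaussian facts.** We say that $g\in L^2(\gamma)$ has *order* $k\ge0$ if it is orthogonal to all polynomials of degree less than $k$. Let $\varphi$ be a smooth function with values in a Hilbert space and with polynomially bounded derivatives. Since $h_j'=\sqrt j\,h_{j-1}$, every $g$ of order $k$ satisfies
$$\|\mathbb E[g(t)\varphi(t)]\|\le\|g\|_\gamma\big(\mathbb E\|\varphi^{(k)}(t)\|^2\big)^{1/2}.\tag{A.1}$$
For a polynomial $Q$ of degree $k$ in Gaussian variables and $p\ge2$, hypercontractivity [Jan97, Theorem 5.10] states that
$$\|Q\|_p\le(p-1)^{k/2}\|Q\|_2.\tag{A.2}$$
For $R=\|x\|^2$ and $z>0$, [LM00, Lemma 1] gives
$$\mathbb P(R\le T/2)\le e^{-T^2/(16F^2)},\qquad \mathbb P(R\ge T+2F\sqrt z+2\lambda_{\max}z)\le e^{-z}.\tag{A.3}$$

**Spherical facts** (see [AH12, Chapter 2]). Let $\mathcal H_m$ be the space of symmetric traceless $m$-tensors, and let $\Pi_m$ be the orthogonal projection onto it. The orthogonal group acts irreducibly on $\mathcal H_m$.

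Every $\phi\in L^2(\mathbb S^{d-1})$ has an orthogonal expansion $\sum_m\phi_m$, where $\phi_m(\omega)=\langle S_m,\omega^{\otimes m}\rangle$ with $S_m\in\mathcal H_m$. Under the uniform probability measure,
$$m!\,\|S_m\|^2=d(d+2)\cdots(d+2m-2)\,\|\phi_m\|_2^2.\tag{A.4}$$
Schur orthogonality and the addition theorem give
$$\mathbb E_O[\phi(O\omega)\phi(O\omega')]=\sum_m\|\phi_m\|_2^2\,P_m(\langle\omega,\omega'\rangle).\tag{A.5}$$
By Laplace's formula, $P_m(z)=\mathbb E(z+\mathrm i\sqrt{1-z^2}\,V)^m$, where $V$ is one coordinate of a uniform point of $\mathbb S^{d-2}$. The base of this power has modulus at most one. So for fixed even $L$,
$$\sup_{m\ge L}|P_m(z)|\le\mathbb E(z^2+V^2)^{L/2}\lesssim z^L+d^{-L/2}.\tag{A.6}$$

## B Proofs of Section 3

For the lower bounds, let $(x,y)$ follow the unrotated model. The true answer to a query $f$ is $G(O)=\mathbb E[yf(Ox)]$, with $y=1$ for an unlabeled query. Write $\bar G=\mathbb E_OG$, and define
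$$\mathcal M_m(y)=\mathbb E\big\|\mathbb E[yx^{\otimes m}\mid R]\big\|,\qquad \mathcal M^\circ_m(y)=\mathbb E\big\|\Pi_m\mathbb E[yx^{\otimes m}\mid R]\big\|\le\mathcal M_m(y).$$
Implied constants may depend on fixed parameters such as $p,k,m,L,K$ and $c$. When a bound displays $\|g\|_\gamma$, it is uniform in $g$.

### B.1 Preliminary lemmas for the lower bound

The first lemma uses the comparison of Haar and Gaussian matrices from [MP81].

**Lemma 8.** *For $S,M\in\mathcal H_m$ and $p\ge2$,*
$$\|\langle S,O^{\otimes m}M\rangle\|_p\lesssim d^{-m/2}\|S\|\|M\|.$$

**Proof.** Write a standard Gaussian $d\times d$ matrix as $Z=OB$ with $B=(Z^\top Z)^{1/2}$. Then $O$ is Haar and independent of $B$. The symmetric operator $\Pi_m\mathbb E[B^{\otimes m}]$ on $\mathcal H_m$ commutes with the orthogonal group, so it is a scalar $a_m$. Thus
$$\mathbb E\big[\langle S,Z^{\otimes m}M\rangle\mid O\big]=a_m\langle S,O^{\otimes m}M\rangle.$$

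To compute $a_m$, evaluate the associated Hermitian form on the traceless unit tensor $((e_1+\mathrm ie_2)/\sqrt2)^{\otimes m}$. This gives
$$a_m=\mathbb E\big((B_{11}+B_{22})/2\big)^m\ge(\mathbb E\operatorname{tr}B/d)^m.$$
We have $\mathbb E\operatorname{tr}B^2=d^2$ and $\mathbb E\operatorname{tr}B^4=d^2(2d+1)\le3d^3$. Hölder's inequality then gives $\mathbb E\operatorname{tr}B\ge d^{3/2}/\sqrt3$, so $a_m\ge(d/3)^{m/2}$.

In Wick's formula for $\mathbb E\langle S,Z^{\otimes m}M\rangle^2$, any pairing within one factor takes a trace of $S$ and vanishes. The remaining pairings sum to $m!\|S\|^2\|M\|^2$. Conditional Jensen and (A.2) finish the proof. ∎

**Lemma 9.** *Suppose $T/F\ge d^c$ for a constant $c>0$. Let $\|y\|_2\le1$, and suppose $\mathcal M_L(|y|)\lesssim F^{L/2}$ for each fixed even $L$. Then for all $p\ge2$ and $K>0$ there is an $L$ such that every query satisfies*
$$\|G-\bar G\|_p\lesssim\sum_{m=1}^LT^{-m/2}\mathcal M_m^\circ(y)+d^{-K}.$$

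**Proof.** Let $\omega=x/\|x\|$. We split on the event $\{R>T/2\}$ and apply Cauchy–Schwarz and (A.3) on its complement. This gives
$$\mathbb E\big\|\mathbb E[y\omega^{\otimes m}\mid R]\big\|\le(T/2)^{-m/2}\mathcal M_m(y)+e^{-d^{2c}/32}.\tag{B.1}$$
The same holds with $\Pi_m$ and $\mathcal M_m^\circ$, and with $|y|$ in place of $y$.

For each $R$, expand $f(\sqrt R\,\cdot)$ into harmonics $f_{R,m}$ with tensors $S_{R,m}$. Then $\sum_m\|f_{R,m}\|_2^2\le1$, and (A.4) gives $\|S_{R,m}\|\lesssim d^{m/2}$. Degree zero contributes exactly $\bar G$ to $G$. Degree $m$ contributes
$$G_m(O)=\mathbb E_R\big\langle S_{R,m},\,O^{\otimes m}\,\Pi_m\mathbb E[y\omega^{\otimes m}\mid R]\big\rangle .$$
Minkowski's inequality, Lemma 8 and (B.1) give $\|G_m\|_p\lesssim T^{-m/2}\mathcal M_m^\circ(y)+d^{-K}$.

Let $f_{R,>L}$ and $G_{>L}$ be the remainders after an even degree $L$. Let $(\omega',y')$ be a conditionally independent copy of $(\omega,y)$ given $R$. By (A.5) and (A.6),
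$$\begin{aligned}\mathbb E_O\big(\mathbb E[yf_{R,>L}(O\omega)\mid R]\big)^2&\lesssim\mathbb E\big[|yy'|\big(\langle\omega,\omega'\rangle^L+d^{-L/2}\big)\mid R\big]\\&=\big\|\mathbb E[|y|\omega^{\otimes L}\mid R]\big\|^2+d^{-L/2}\,\mathbb E[|y|\mid R]^2.\end{aligned}$$
Take square roots and integrate over $R$. Minkowski's inequality, (B.1) and the hypothesis on $|y|$ give
$$\|G_{>L}\|_2\lesssim d^{-cL/2}+d^{-L/4}.$$

Finally, $|G-\bar G|\le2$, so
$$|G-\bar G|\le\sum_{m=1}^L|G_m|+(|G_{>L}|\wedge2).$$
The last term has $L^p$ norm at most $2\|G_{>L}\|_2^{2/p}$. This is $O(d^{-K})$ when $L$ is large enough. ∎

The next lemma is the main estimate.

**Lemma 10.** *Under Assumption 1, if $g$ has order $k\ge0$, then for every $m\ge0$,*
$$\mathcal M_m(g(t))\lesssim\|g\|_\gamma\,F^{m/2}(\rho/F)^{k/2}.$$

**Proof.** Rescale so that $F=1$. Then $\rho\le\lambda_{\max}\le d^{-c}$.

Let $M(r)$ be $\mathbb E[g(t)x^{\otimes m}\mid R-T=r]$ multiplied by the density of $R-T$ at $r$. Its Fourier transform is $\hat M(\eta)=\mathbb E[g(t)x^{\otimes m}e^{\mathrm i\eta(R-T)}]$. By Cauchy–Schwarz and Plancherel,
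$$\mathcal M_m(g(t))^2=\Big(\int\|M\|\,dr\Big)^2\le\pi\int(1+r^2)\|M\|^2\,dr=\frac12\int\big(\|\hat M\|^2+\|\hat M'\|^2\big)\,d\eta.\tag{B.2}$$

**Step 1. An explicit formula.** Write $x=tb+x'$, where $x'\sim\mathcal N(0,\Gamma)$ is independent of $t$ and $\Gamma=\Sigma-bb^\top$. Let $\gamma_j\ge0$ be the eigenvalues of $\Gamma$, and set
$$A=(I-2\mathrm i\eta\Gamma)^{-1},\qquad D(\eta)=e^{-\mathrm i\eta T}\prod_j(1-2\mathrm i\eta\gamma_j)^{-1/2}.$$
Completing the square in each eigendirection of $\Gamma$ gives, for $h\in\mathbb R^d$,
$$\mathbb E\big[e^{\langle h,x\rangle+\mathrm i\eta(R-T)}\mid t\big]=D(\eta)\exp\big(\tfrac12h^\top A\Gamma h+t\,h^\top Ab+\mathrm i\eta t^2b^\top Ab\big).$$
Write $b=\sqrt\rho\,b_0$ with $\|b_0\|=1$, and differentiate $m$ times at $h=0$. We obtain
$$\hat M(\eta)=D(\eta)\,\mathbb E\big[g(t)\,\psi_\eta(\sqrt\rho\,t)\big],$$
where
$$\psi_\eta(z)=e^{\mathrm i\eta z^2b_0^\top Ab_0}\sum_{a+2j=m}\frac{m!\,z^a}{a!\,j!\,2^j}\operatorname{Sym}\big[(A\Gamma)^{\otimes j}\otimes(Ab_0)^{\otimes a}\big].$$

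**Step 2. Bounds on $\psi$.** Since $0\preceq\Gamma\preceq\Sigma$, the Frobenius norm of $\Gamma$ is at most one. We also have $\|A\|_{\rm op}\le1$ and $\partial_\eta A=2\mathrm iA\Gamma A$. The exponential factor in $\psi_\eta$ has modulus at most one, because
$$\operatorname{Re}\frac{\mathrm i\eta}{1-2\mathrm i\eta\gamma_j}=-\frac{2\eta^2\gamma_j}{1+4\eta^2\gamma_j^2}\le0 .$$
The product rule therefore gives
$$\|\partial_z^k\psi_\eta(z)\|+\|\partial_\eta\partial_z^k\psi_\eta(z)\|\lesssim(1+|\eta|)^{k+1}(1+|z|)^{k+m+2}.$$

**Step 3. Bounds on $D$.** Since $\sum_j\gamma_j=T-\rho$,
$$\frac{D'}{D}=-\mathrm i\rho-2\eta\sum_j\frac{\gamma_j^2}{1-2\mathrm i\eta\gamma_j},\qquad\text{so}\qquad|D'|\le(1+2|\eta|)|D|.$$
Fix any $J\ge1$. For large $d$ we have $\gamma_j^2\le1/J$ for all $j$, and $\sum_j\gamma_j^2\ge(1-\rho)^2\ge1/2$. Concavity gives $\log(1+4\eta^2\gamma_j^2)\ge J\gamma_j^2\log(1+4\eta^2/J)$. Hence
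$$|D(\eta)|=\prod_j(1+4\eta^2\gamma_j^2)^{-1/4}\le(1+4\eta^2/J)^{-J/8}.$$

**Step 4. Conclusion.** Apply (A.1) to $t\mapsto\psi_\eta(\sqrt\rho\,t)$ and to its derivative in $\eta$. The $k$ derivatives in $t$ produce a factor $\rho^{k/2}$, so
$$\|\hat M(\eta)\|+\|\hat M'(\eta)\|\lesssim\|g\|_\gamma\,\rho^{k/2}(1+|\eta|)^{k+2}(1+4\eta^2/J)^{-J/8}.$$
Take $J=4(k+3)$ and substitute into (B.2). ∎

**Proposition 11.** *Suppose Assumption 1 holds. Let $g$ have order $k\ge1$ and the parity of $k$, and let $\ell\in\{1,2\}$ have that parity too. Then for every $p\ge2$ and every correlational query,*
$$\|G-\bar G\|_p\lesssim\|g\|_\gamma\,(F/T)^{\ell/2}(\rho/F)^{k/2}.$$

**Proof.** Normalize $\|g\|_\gamma=1$. We have $T/F\ge F/\lambda_{\max}\ge d^c$. Lemma 10, applied to $|g|$ with order zero, gives the other hypothesis of Lemma 9.

By the symmetry $x\mapsto-x$, we have $\mathcal M_m(g(t))=0$ unless $m\equiv k\pmod 2$. By Lemma 10, each remaining term in Lemma 9 is at most a constant times $(F/T)^{m/2}(\rho/F)^{k/2}$. This is largest at $m=\ell$. The claimed bound is at least an inverse polynomial in $d$, so it absorbs $d^{-K}$ for large $K$. ∎

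**Lemma 12.** *Suppose that every allowed query satisfies $\|G-\bar G\|_p\le C_p\varepsilon$ for all $p\ge2$, and that $\tau\ge d^{\nu/2}\varepsilon$. Then every learner has an oracle under which, with probability $1-o(1)$, its output equals a vector independent of $O$.*

**Proof.** The oracle returns $\bar G$ when this is a valid answer, and the true value otherwise. Fix the learner's randomness and run it on the answers $\bar G$. This defines at most $d^C$ queries and an output, none of which depend on $O$.

By Markov's inequality, the probability that one of these answers is invalid is at most $d^CC_p^pd^{-p\nu/2}$. This tends to zero for $p>2C/\nu$. Outside that event, the actual run is the same as the fixed one. ∎

### B.2 Proof of Theorem 3(i)

Apply Proposition 11 to the odd and even parts of $g$. For all $p\ge2$, this gives
$$\|G-\bar G\|_p\lesssim N^{-1/2}.\tag{B.3}$$
By Lemma 12, outside an event of probability $o(1)$ the output is a vector $w$ independent of $O$. The direction of $O^\top w$ is then uniform. Its alignment has the law of $\langle z,b\rangle/\|\Sigma^{1/2}z\|$ with $z\sim\mathcal N(0,I)$. By (A.3), this is $O_P(\sqrt{\rho/T})$. ∎

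### B.3 Proof of Theorem 3(ii)

In all upper bounds, $\Sigma,b,\bar u,\theta$ refer to the rotated instance. We may assume that $n$ equals the stated threshold, so $\tau$ is at least an inverse polynomial. Since $O$ is Haar, (A.3) and a union bound give $\max_i\Sigma_{ii}=\tilde O(T/d)$ with probability $1-o(1)$. We work on this event.

**Lemma 13.** *Let $Q$ be a polynomial of bounded degree, and suppose the learner knows a bound $B\ge\|Q(x)\|_2$.*

*(a) For $m\in\{0,1,2\}$, the tensor $\mathbb E[yQ(x)x^{\otimes m}]$ can be estimated from $d^m$ non-adaptive queries with error $\tilde O(\tau BT^{m/2})$. The same holds for $y=1$ with unlabeled queries.*

*(b) Suppose $Q$ has degree $k\in\{s_1,s_2\}$ and satisfies $Q(-x)=(-1)^kQ(x)$. Let $Q_k$ be its top homogeneous part. Then $\mathbb E[yQ(x)]=c_kQ_k(b)$, where $c_k=\alpha_k\sqrt{k!}$.*

**Proof.** (a) First take $m=0$, and let $k\ge1$ bound the degree of $Q$. By (A.2) with $p=e^{-2}\log^2d$, the probability that $|Q|>B\log^kd$ is smaller than every inverse polynomial. Query $Q/(B\log^kd)$ clipped to $[-1,1]$, and rescale the answer. The oracle contributes an error $\tau B\log^kd$. The clipping error is negligible by Hölder's inequality and (A.2).

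For $m=1,2$, apply this to each entry. Each entry of $Q(x)x^{\otimes m}$ has $L^2$ norm $\tilde O(B(T/d)^{m/2})$.

(b) With $x=tb+x'$ as above, $\mathbb E[Q(x)\mid t]$ is a polynomial in $t$ with the parity of $k$. Its coefficient of $t^k$ is $Q_k(b)$. The link is orthogonal to all lower powers of that parity, and $\mathbb E[g(t)t^k]=c_k$. ∎

Let $\ell$ attain the minimum in (3.1), and put $k=s_\ell$ and $j=(k-\ell)/2$. Since $\|R-T\|_2=\sqrt2F$, (A.2) gives $\|(R-T)^j\|_2\lesssim F^j$. By Lemma 13(b),
$$\mathbb E[y(R-T)^jx^{\otimes\ell}]=c_k\rho^j\,b^{\otimes\ell}.$$
Lemma 13(a) estimates this tensor with relative error
$$\tilde O\big(\tau F^jT^{\ell/2}\rho^{-j-\ell/2}\big)=\tilde O(\tau\sqrt N)=o(1).$$
Divide the estimate by $c_k\rho^j$. If $\ell=2$, symmetrize it and take the top eigenvector, scaled to length $\sqrt\rho$. In both cases we obtain $\hat b$ with
$$\min_\pm\|\hat b\mp b\|=o(\sqrt\rho).\tag{B.4}$$
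Then $\langle\hat b,b\rangle^2=(1+o(1))\rho^2$ and $\hat b^\top\Sigma\hat b\le(1+o(1))\lambda_{\max}\rho$. The output $w=\hat b$ has the claimed alignment. ∎

### B.4 Proof of Theorem 4

Rescale so that $\lambda_{\max}=1$. Then $\rho\le1\le T$ and $N'=T\rho^{1-s}/\lambda_{\min}\ge\rho^{-s}$. For $w\in\mathbb R^d$ put
$$W=\langle w,x\rangle,\qquad\beta=\langle w,b\rangle,\qquad\sigma^2=w^\top\Sigma w.$$
We run gradient descent on
$$\mathcal L(w)=\mathbb E(W-t)^2=\sigma^2-2\beta+1=\|\Sigma^{1/2}w-\bar u\|^2.$$
Its half-gradient is $v=\Sigma w-b$. We have
$$1-\mu(w)^2\le\mathcal L(w),\qquad\lambda_{\min}\mathcal L(w)\le\|v\|^2\le\mathcal L(w).$$
On the set $\mathcal S=\{\mathcal L\le1-\rho/2\}$, using $\beta\le\sigma$,
$$\rho/4\le\beta\le2,\qquad\sigma^2\le2\beta,\qquad\|b\|+\|\Sigma w\|\lesssim\sqrt\beta.\tag{B.5}$$

**Step 1. Initialization.** Obtain $\hat b$ as in (B.4). If $s$ is odd, estimate $\mathbb E[y\langle\hat b,x\rangle^s]=c_s\langle\hat b,b\rangle^s$. The error is $\tilde O(\tau\rho^{s/2})=o(\rho^s)$, so this determines the sign of $\langle\hat b,b\rangle$.

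If $s$ is even, replacing $(u,g)$ by $(-u,g(-\cdot))$ changes neither the data nor the coefficients $\alpha_s,\alpha_{s+2}$ used below. In both cases we may therefore assume $\|\hat b-b\|=o(\sqrt\rho)$. At $w=\hat b$ we have $\beta=(1+o(1))\rho$ and $\sigma^2\le(1+o(1))\rho$, so $w\in\mathcal S$.

**Step 2. Reading the gradient from correlations.** Let $c'=\alpha_{s+2}\sqrt{(s+2)!}/c_s$. The variable $W/\sigma$ is standard Gaussian and has correlation $\beta/\sigma$ with $t$. Expanding its powers in Hermite polynomials gives the first and third identities below. Differentiating these in $w$ gives the other two.
$$\begin{aligned}
\mathbb E[yW^s]/c_s&=\beta^s,\\
\mathbb E[yW^{s-1}x]/c_s&=\beta^{s-1}b,\\
\mathbb E[yW^{s+2}]/c_s&=\beta^{s+1}\Big[\tbinom{s+2}2\frac{\sigma^2}\beta+c'\beta\Big],\\
\mathbb E[yW^{s+1}x]/c_s&=\beta^s\Big[(s+1)\Sigma w+\Big(\tbinom{s+1}2\frac{\sigma^2}\beta+c'\beta\Big)b\Big].
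\end{aligned}$$

Suppose $w\in\mathcal S$ and that $\beta$ is known within a factor of two. By (B.5), the learner then knows a bound of order $\beta^{j/2}$ on $\|W^j\|_2$. Put $\varepsilon=\tilde O(\tau\beta^{-s/2})$, which is $o(1)$ because $N'\ge\rho^{-s}$. Lemma 13(a) estimates the four left-hand sides with respective errors
$$\varepsilon\beta^s,\qquad\varepsilon\beta^{s-1}\sqrt{T\beta},\qquad\varepsilon\beta^{s+1},\qquad\varepsilon\beta^s\sqrt{T\beta}.$$
We solve the identities in order, using (B.5) and $T\ge1$ to propagate the errors:

- the first gives $\beta$ with relative error $O(\varepsilon)$;
- the second gives $b$ with error $O(\varepsilon\sqrt{T\beta})$;
- the third gives $\sigma^2/\beta$ with error $O(\varepsilon)$;
- the fourth gives $\Sigma w$ with error $O(\varepsilon\sqrt{T\beta})$.

The resulting estimate $\hat v$ satisfies
$$\|\hat v-v\|=\tilde O\big(\tau\sqrt T\rho^{(1-s)/2}\big)=\tilde O\big(\tau\sqrt{\lambda_{\min}N'}\big)\le d^{-\nu/3}\sqrt{\lambda_{\min}}.$$

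**Step 3. Convergence.** Let $w^+=w-\eta\hat v$ with $\eta=\rho/32$. Since $\eta\lambda_{\max}\le1$,
$$\mathcal L(w^+)\le\mathcal L(w)-\eta\|v\|^2+\eta\|\hat v-v\|^2\le(1-\eta\lambda_{\min})\mathcal L(w)+\eta\lambda_{\min}d^{-2\nu/3}.$$
Thus $w^+\in\mathcal S$. The value of $\beta$ changes by at most $\eta\|\hat v\|\|b\|\le2\eta\le\beta/4$. The current estimate of $\beta$ is therefore within a factor of two of its next value, and Step 2 can be repeated.

After $\lceil\log d/(\eta\lambda_{\min})\rceil=O(\varkappa^2\log d)$ iterations, we have $\mathcal L\le d^{-1}+d^{-2\nu/3}$. Hence $\mu(w)^2\to1$. ∎

### B.5 Proof of Corollary 5

Note that $(s_\ell+\ell)/2=\lfloor s_\ell/2\rfloor+1$. For every instance, $T/\rho\le d\varkappa$ and $F/\rho\le\sqrt d\,\varkappa$. Hence $N\le d^{\lfloor s/2\rfloor+1}\varkappa^s$, and also $N'\le d\varkappa^s$. Theorem 4 gives the upper bound.

In the example, $\rho=1/\varkappa$, $T\asymp d$, $F\asymp\sqrt d$ and $\lambda_{\max}=1$. So Assumption 1 holds, $\mu_0\to0$, and
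$$N\asymp\min_\ell d^{\lfloor s_\ell/2\rfloor+1}\varkappa^{s_\ell}=d^{\lfloor s/2\rfloor+1}\varkappa^s .$$
Theorem 3(i) gives the lower bound. ∎

## C Proofs of Section 4

### C.1 Preliminary lemmas for the spiked model

Let $\lambda=1+\kappa$. Write
$$x=\sqrt\lambda\,\xi\theta+x_\perp,\qquad t=\sqrt q\,\xi+\sqrt{1-q}\,\zeta,\qquad\zeta=\langle u_\perp,x_\perp\rangle.$$
Here $\xi\sim\gamma$, the vector $x_\perp$ is an independent standard Gaussian in $\theta^\perp$, and $u_\perp\in\theta^\perp$ is a unit vector. Put $R_\perp=\|x_\perp\|^2$.

For fixed $\xi$, this is an isotropic model in dimension $d-1$ with index $\zeta$. We expand its link as
$$g\big(\sqrt q\,\xi+\sqrt{1-q}\,\zeta\big)=\sum_{j\ge0}a_j(\xi)h_j(\zeta),\qquad\sum_j\|a_j\|_\gamma^2=\|g\|_\gamma^2.$$

**Lemma 14.** *Let $g$ have order $k\ge0$.*

*(a) For $j\le k$, we have $\|a_j\|_\gamma^2\le2^kq^{k-j}\|g\|_\gamma^2$.*

*(b) If $r_2\ge1/2$, then $\mathcal M_m(g(t))\lesssim\|g\|_\gamma\,\lambda^{m/2}q^{k/2}$.*

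*(c) For every $r_2$, we have $\mathcal M_m^\circ(1)\lesssim\lambda^{m/2}$.*

**Proof.** (a) The claim is immediate for $q\ge1/2$. For $q<1/2$, the Hermite addition formula gives
$$\|a_j\|_\gamma^2=\sum_{i\ge k}\alpha_i^2\binom ijq^{i-j}(1-q)^j,$$
and $\binom ijq^{i-k}\le2^i2^{k-i}=2^k$.

(b) Since $R$ is a function of $(\xi,R_\perp)$, Jensen's inequality lets us condition on $(\xi,R_\perp)$ instead. Expand $x^{\otimes m}$ into permutations of the tensors $(\sqrt\lambda\,\xi\theta)^{\otimes i}\otimes x_\perp^{\otimes(m-i)}$.

For fixed $\xi$, apply Lemma 10 in $\theta^\perp$, where its parameters are $\rho=1$ and $F=\sqrt{d-1}$. We apply it separately to each $a_j(\xi)h_j$ with $j<k$, and to the remainder, which has order $k$. Cauchy–Schwarz in $\xi$ and part (a) give
$$\mathcal M_m(g(t))\lesssim\|g\|_\gamma\sum_{i\le m}\lambda^{i/2}d^{(m-i)/4}\sum_{j\le k}q^{(k-j)/2}d^{-j/4}.$$
Here $\lambda\gtrsim\sqrt d$. Also $\delta\le1-r_2\le1/2$, so $q\gtrsim d^{-1/2}$. The claim follows.

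(c) Use the same conditioning and expansion. The tensor $\mathbb E[x_\perp^{\otimes j}\mid R_\perp]$ vanishes for odd $j$. For even $j$, it equals $\operatorname{Sym}[(I-\theta\theta^\top)^{\otimes j/2}]$ times a scalar of order $(R_\perp/d)^{j/2}$.

The projection $\Pi_m$ annihilates every tensor with a factor $I$. We may therefore replace $I-\theta\theta^\top$ by $-\theta\theta^\top$, which has norm one. Thus
$$\big\|\Pi_m\mathbb E[x^{\otimes m}\mid\xi,R_\perp]\big\|\lesssim\big(\sqrt\lambda\,|\xi|+\sqrt{R_\perp/d}\big)^m.$$
Taking expectations finishes the proof. ∎

### C.2 Proof of Theorem 6: lower bounds

Since $r_2<1$, the ratio $T/F$ grows polynomially. We also have $\mathcal M_L(|y|)\lesssim F^{L/2}$ for both $y=g(t)$ and $y=1$. This follows, with order zero, from Lemma 10 when $r_2<1/2$ and from Lemma 14(b) when $r_2\ge1/2$. Lemma 9 therefore applies to both kinds of query.

**Step 1. Correlational queries.** If $r_2<1/2$, then Assumption 1 holds and we have (B.3). If $r_2\ge1/2$, apply Lemma 14(b) to the odd and even parts of $g$. As in Proposition 11, only degrees of matching parity contribute in Lemma 9. This gives
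$$\|G-\bar G\|_p\lesssim\sum_{\ell\in\{1,2\}}(\lambda/d)^{\ell/2}q^{s_\ell/2}.$$
In this range $F\asymp\lambda$ and $\rho\asymp\lambda q$, so the right side is of order $N^{-1/2}$. Thus (B.3) holds for all $r_2$.

Since $\mu_0\to0$, Lemma 12 and the argument of Appendix B.2 show that covariance-agnostic learners fail below the exponent $e_0$.

**Step 2. Unlabeled queries.** For $y=1$, the odd degrees vanish by symmetry. Lemmas 9 and 14(c) give $\|G-\bar G\|_p\lesssim\lambda/d$. Combined with Step 1 and Lemma 12, this shows that learners with unlabeled access fail below the exponent $e_0\wedge2(1-r_2)$.

**Step 3. Known covariance.** Let $r_2<2r_1$, and reveal $O\theta$ to the learner. After conditioning on it and changing coordinates, $O$ fixes $\theta$ and is Haar on $\theta^\perp$. Unlabeled queries no longer depend on $O$.

For a correlational query, condition on $\xi$. The term $a_0(\xi)$ contributes a constant, since $x_\perp$ is rotation invariant. For $1\le j\le s$, Proposition 11 in $\theta^\perp$ bounds the $L^p$ fluctuation of the term $a_j(\xi)h_j$ by a constant times
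$$|a_j(\xi)|\,d^{-(\lfloor j/2\rfloor+1)/2}.$$
The odd and even parts of $\sum_{j>s}a_j(\xi)h_j$ satisfy the bound for $j=s$, with their norms in place of $|a_s(\xi)|$. Minkowski's inequality in $\xi$ and Lemma 14(a) now give
$$\|G-\bar G\|_p^2\lesssim\max_{1\le j\le s}d^{-[(s-j)\delta+\lfloor j/2\rfloor+1]}.$$

Since $\delta\le1$, each even $j$ is dominated by $j-1$. Reindexing the odd values as $2j+1$, the exponent is
$$\min_{0\le j\le\lfloor(s-1)/2\rfloor}\big\{1+j+(s-1-2j)\delta\big\}=e_{\rm kn}.\tag{C.1}$$
Below this exponent, Lemma 12 gives an output that, with probability $1-o(1)$, equals a vector independent of $Ou_\perp$. Its alignment is at most $\sqrt q+O_P(d^{-1/2})$ in absolute value, which tends to zero.

This bound also applies to the two weaker classes of learner. Together with Steps 1 and 2, it proves all three lower bounds. ∎

### C.3 Proof of Theorem 6: upper bounds

**Covariance-agnostic learners.** If $r_2>2r_1$, then $q\to1$ and $\rho/\lambda_{\max}\to1$, so Theorem 3(ii) suffices. Otherwise we use Theorem 4, in which $N'$ has exponent $1+(s-1)(r_2-r_3)$.

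- If $r_1\le r_2<2r_1$, then $r_2-r_3=\delta\le1/2$, and this exponent equals $e_{\rm kn}$.
- If $r_2<r_1$, then this exponent is at most $(s+1)/2\le\lfloor s/2\rfloor+1=e_0$.

In each case, precision $d^{e_{\rm agn}+\nu}$ suffices.

**Known covariance.** If $r_2>2r_1$, output $\pm\theta$, whose squared alignment is $q\to1$. Now let $r_2<2r_1$. To cover unlabeled access as well, we assume only that the learner has a unit vector $\hat\theta$ with
$$\sqrt\lambda\,\min_\pm\|\hat\theta\mp\theta\|=\begin{cases}o(\sqrt q)&s\ge2,\\o(1)&s=1.\end{cases}\tag{C.2}$$

Put $\hat\Sigma=I+\kappa\hat\theta\hat\theta^\top$, $z=\hat\Sigma^{-1/2}x$ and $B=\hat\Sigma^{-1/2}\Sigma^{1/2}$. The matrix
$$B-I=(1-\lambda^{-1/2})(\theta\theta^\top-\hat\theta\hat\theta^\top)\Sigma^{1/2}$$
has rank at most two. Its operator norm is at most twice the left side of (C.2). So the covariance of $z$ has operator norm $1+o(1)$ and trace $d+o(1)$. Moreover, $b'=\mathbb E[tz]=B\bar u$ satisfies $\|b'-\bar u\|=o(1)$. For $s\ge2$ it also satisfies $|\langle\hat\theta,b'\rangle|=(1+o(1))\sqrt q$.

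Let $j$ attain the minimum in (C.1), and set
$$Q(z)=\langle\hat\theta,z\rangle^{s-1-2j}(\|z\|^2-d)^j,\qquad\text{so that}\qquad\|Q(z)\|_2\lesssim d^{j/2}.$$
By Lemma 13(b), applied to the input $z$,
$$\mathbb E[yQ(z)z]=c_s\langle\hat\theta,b'\rangle^{s-1-2j}\|b'\|^{2j}\,b'.$$
This vector has norm of order $q^{(s-1-2j)/2}$, and Lemma 13(a) estimates it with error $\tilde O(\tau d^{(j+1)/2})$. For $n\ge d^{e_{\rm kn}+\nu}$, the relative error is $o(1)$.

Let $\hat z$ be the normalized estimate, and output $w=\hat\Sigma^{-1/2}\hat z$. Then $\Sigma^{1/2}w=B^\top\hat z=\pm\bar u+o(1)$, so $|\mu(w)|\to1$.

**Unlabeled access.** If $e_0\le2(1-r_2)$, use the covariance-agnostic learner. Otherwise $n\gtrsim d^\nu(d/\kappa)^2$. Lemma 13(a) then estimates $\mathbb E[xx^\top]$ with Frobenius error $\tilde O(\tau d)=o(\kappa)$. The top eigenvector $\theta_0$ of the symmetrized estimate is within $o(1)$ of $\pm\theta$.

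If $r_2>2r_1$, then $\langle\theta_0,b\rangle^2=(1+o(1))\lambda$, so $|\mu(\theta_0)|\to1$. If $r_2<2r_1$, estimate
$$\mathbb E[\langle\theta_0,x\rangle x]-\theta_0=\kappa\langle\theta_0,\theta\rangle\,\theta$$
with error $\tilde O(\tau\sqrt{\kappa d})$, and normalize the result to obtain $\hat\theta$. The left side of (C.2) is then $\tilde O(\tau\sqrt d)$.

By (C.1), we have $e_{\rm kn}\ge1+\delta$ for $s\ge2$, and $e_{\rm kn}=1$ for $s=1$. So (C.2) holds, and the known-covariance procedure recovers the target. ∎

### C.4 Proof of Corollary 7

We use the little Grothendieck inequality [Pis12, Section 5]. It states that a bounded linear map $\mathcal T$ from a real $L^\infty$ space to a Hilbert space satisfies
$$\sum_i\|\mathcal Tf^{(i)}\|^2\le\frac\pi2\,\|\mathcal T\|_{\rm op}^2\,\Big\|\sum_i(f^{(i)})^2\Big\|_\infty$$
for every finite family $(f^{(i)})$.

Apply this to the map $f\mapsto G-\bar G$, with values in $L^2$ of the Haar measure. By (B.3), which holds under either hypothesis of the corollary, this map has norm $O(N^{-1/2})$. Hence every vector-valued $f$ with $\|f(x)\|\le1$ satisfies
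$$\mathbb E_O\|G(O)-\bar G\|^2\lesssim1/N.$$

The rest is the comparison argument of [AS20, AB22]. Define a reference trajectory by replacing each drift $G(O)$ with $\bar G$. This trajectory is independent of $O$. By the chain rule, the Kullback–Leibler divergence of its law relative to the law of the true trajectory given $O$ is at most
$$\frac1{2\varsigma^2}\sum_{k<K}\mathbb E_{\rm ref}\|G_k(O)-\bar G_k\|^2,$$
where $G_k$ corresponds to $f_k$. Under the reference law, $f_k$ is independent of $O$. The average of this divergence over $O$ is therefore $O(K/(\varsigma^2N))$. Pinsker's inequality completes the proof. ∎
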